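# A Short Proof of the Benefits of Bilevel Exclusive Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel exclusive sparsity limits both the total number of selected features and the number taken from each group. Yang, Huang, Tran, Liu and Huang showed that iterative hard thresholding under these constraints converges linearly, and that the group limits improve its statistical error. Their proof, like the other analyses we know, bounds the curvature of the loss and the effect of the noise separately, using a different concentration theorem for each.

We give a shorter, self-contained proof of their error bound. It has three features: 1) the noise becomes one more column of the data matrix, so a single random quantity controls curvature and noise; 2) this quantity is bounded by averaging one exponential moment, without nets, entropy duality or any quoted concentration inequality; 3) the argument covers designs with independent rows or independent columns, and every step length allowed by the original statements.

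## 1. Introduction

In many selection problems the features come in groups, and a good selection should not draw too heavily on any one of them. Yang et al. [1] express this preference by the program

$$\min_{\mathbf w\in\mathbb R^p} f(\mathbf w)\quad\text{s.t.}\quad \|\mathbf w\|_0\le s,\qquad \|\mathbf w_g\|_0\le \mathbf t_g\quad(g\in\mathcal G), \tag{1}$$

which they solve by iterative hard thresholding (IHT). Their main theorem [1, Theorem 4] concerns linear regression with $n$ samples. It says that the error of IHT is $O(\sqrt{L/n})$, where

$$L=\min\Big\{s\log p,\ \log\big(\max_{g\in\mathcal G}|g|\big)\sum_{g\in\mathcal G}\mathbf t_g\Big\}.$$

The second term measures the benefit of the group limits. The theorem rests on a convergence result for general losses and has a noiseless counterpart [1, Theorems 2 and 3]. We prove all three and keep their numbering. One clause of the original Theorem 4, on equality of supports, is false without a further hypothesis. We prove it under that hypothesis and show that the hypothesis is necessary.

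Most of the work in [1] is probabilistic. The upper curvature, the lower curvature and the gradient at the true model are each controlled twice, once for each term of $L$. This uses a theorem on extreme singular values [14] and a tail inequality for quadratic forms [9]. We observe that all three quantities are values of one bilinear form, and we bound that form once. The only probabilistic tools are a Gaussian integral and the inequalities of Jensen and Markov.

**Notation and definition**

- $s$ and the $\mathbf t_g$ are positive integers. The groups cover $\{1,\dots,p\}$, and $m=\max_g|g|\ge2$ (otherwise $L=0$). Since $p\le m|\mathcal G|\le m^{|\mathcal G|}$, we have $L\ge\log p\ge\log2$.
- $\mathcal F_r$ is the family of index sets $S$ with $|S|\le rs$ and $|S\cap g|\le r\mathbf t_g$ for all $g$. It is closed under taking subsets and contains every union of $r$ members of $\mathcal F_1$.
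- $\Omega(rs,r\mathbf t)$ is the set of vectors whose support belongs to $\mathcal F_r$.
- $\mathrm P_\Omega(\mathbf u)$ is any point of $\Omega$ nearest to $\mathbf u$.
- $\mathbf u_S$ or $[\mathbf u]_S$ is $\mathbf u$ with its entries outside $S$ set to zero.

## 2. Related Work

The shortest proof of the error bound that we can assemble from earlier work has a deterministic half and a probabilistic half. We review both and identify what we borrow.

**Hard thresholding.** Short contraction arguments are known for overall sparsity [7, 8], sparsity in levels [2], general families of supports [3, 4] and nonconvex constraints [11]. The constant $\sqrt3$ in Lemma 1 comes from Foucart [8], and the sharp constant for overall sparsity is the golden ratio [13]. The estimate for the gradient step is the usual one, also used in [1]. Our deterministic half is therefore standard and is not where the saving lies. Its one addition handles step lengths that the statement in [1] allows but its proof does not cover.

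**Random designs.** Restricted isometries are usually obtained from a net, a scalar tail bound and a union bound over supports [4, 5, 14]. Independent rows and independent columns are treated in separate theorems [14, Theorems 5.39 and 5.58]. The closest work to ours is Zhivotovskiy [15, Proposition 2]. For independent rows, he replaces the net by uniform measures on balls and the variational formula for entropy, following the PAC-Bayesian method of [6, 10]. The averaging in Lemma 6 is his idea. We carry it out by conditioning on one event, which also selects the support. Lemma 5 uses two classical devices, Gaussian linearization as in [9] and decoupling as in [12, 14].

**Noise.** Either route leaves the noise term to a second argument, as in [1, 3, 11]. We remove that argument by enlarging the data matrix. Joint Gram matrices of covariates and response are familiar in least squares; see, e.g., [6]. Here the extra column enters only one side of a bilinear form. Its length never appears, so it needs no separate treatment in either design model.

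## 3. Algorithm

Starting from $\mathbf w^0\in\Omega(s,\mathbf t)$, IHT with step length $\eta$ computes

$$\mathbf w^{k+1}=\mathrm P_{\Omega(s,\mathbf t)}\big(\mathbf w^k-\eta\nabla f(\mathbf w^k)\big). \tag{2}$$

The squared distance from $\mathbf u$ to the vectors supported in $A$ is $\|\mathbf u\|^2-\|\mathbf u_A\|^2$. Hence a projection of $\mathbf u$ onto $\Omega(rs,r\mathbf t)$ has the form $\mathbf u_A$, where its support $A$ maximizes $\|\mathbf u_A\|$ over $\mathcal F_r$. This is all we need about the projection. In particular, we do not use the two-stage rule by which [1] computes it.

**Lemma 1.** *Let $\mathbf w=\mathrm P_{\Omega(s,\mathbf t)}(\mathbf u)$, $\bar{\mathbf w}\in\Omega(s,\mathbf t)$ and $T=\operatorname{supp}(\mathbf w)\cup\operatorname{supp}(\bar{\mathbf w})$. Then*

$$\|\mathbf w-\bar{\mathbf w}\|\le\sqrt3\,\|[\mathbf u-\bar{\mathbf w}]_T\|.$$

## 4. Main Results

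There are two kinds of guarantee, both proved in the supplemental materials.

- (Convergence) For a loss with well-behaved restricted curvature, the iterates approach a ball around the target at a linear rate.
- (Benefits of the group limits) For least squares, order $L$ samples give exact recovery without noise, and error $O(\sqrt{L/n})$ with noise.

### 4.1. Convergence Rate

Fix a differentiable $f$ and a target $\bar{\mathbf w}\in\Omega(s,\mathbf t)$. For $S\in\mathcal F_3$ and $\mathbf d$ supported in $S$, write

$$\mathbf h=[\nabla f(\bar{\mathbf w}+\mathbf d)-\nabla f(\bar{\mathbf w})]_S.$$

The assumptions of [1] ask for positive constants $\rho_\pm=\rho_\pm(3s,3\mathbf t)$ with the following properties, for all such $S$ and $\mathbf d$.

**Assumption 1.** (Restricted strong convexity at the target.) $\langle\mathbf h,\mathbf d\rangle\ge\rho_-\|\mathbf d\|^2$.

**Assumption 2.** (Restricted Lipschitz gradient.) $\|\mathbf h\|^2\le\rho_+\langle\mathbf h,\mathbf d\rangle$.

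By Cauchy–Schwarz, these give $\rho_-\|\mathbf d\|\le\|\mathbf h\|\le\rho_+\|\mathbf d\|$. Thus $\rho_-\le\rho_+$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that*

$$\alpha=2(1-2\eta\rho_-+\eta^2\rho_+\rho_-)^{1/2}<1. \tag{3}$$

*Put $\Delta=\|\mathrm P_{\Omega(2s,2\mathbf t)}(\nabla f(\bar{\mathbf w}))\|$ and $R=\dfrac{2\Delta}{(1-\alpha)\rho_+}$. Then:*

- *For every $k$,*
$$\|\mathbf w^k-\bar{\mathbf w}\|\le\alpha^k\|\mathbf w^0-\bar{\mathbf w}\|+\min\{R,\ 20\Delta/\rho_+\}.$$
- *Once $\alpha^k\|\mathbf w^0-\bar{\mathbf w}\|\le R$, the support of $\mathbf w^k$ contains every $j$ with $|\bar{\mathbf w}_j|>2R$.*

Taking logarithms turns the condition on $k$ into the one printed in [1]. The proof there yields the radius $2\eta\Delta/(1-\alpha)$, which gives the stated radius $R$ only for $\eta\le1/\rho_+$. Ours covers every $\eta$ satisfying (3). The additional bound $20\Delta/\rho_+$ makes the constants below independent of $\eta$.

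### 4.2. Theoretical Benefits of the Group Limits

Let $f(\mathbf w)=\frac1{2n}\|X\mathbf w-\mathbf y\|^2$ with $\mathbf y=X\mathbf w^*+\sigma\boldsymbol\xi$, and take $\bar{\mathbf w}=\mathbf w^*\in\Omega(s,\mathbf t)$. Fix $K\ge1$. Call a random vector $Y$ *sub-Gaussian* if

$$\mathbb E\,e^{\langle\mathbf a,Y\rangle}\le e^{K^2\|\mathbf a\|^2/2}\quad\text{for all }\mathbf a.$$

Such a vector has mean zero, as assumed in [1, Lemma 7]. The entries of $\boldsymbol\xi$ are sub-Gaussian (for example, standard normal), and are independent of each other and of $X$. The design follows one of two models:

- (Rows) The rows of $X$ are independent and sub-Gaussian, with identity covariance.
- (Columns) The columns of $X$ are independent and sub-Gaussian, with length $\sqrt n$.

Some normalization is necessary, as $X=0$ shows. These are the standard ones [14, Theorem 5.65], and they enter [1] through the proofs of its Lemmas 6 and 7. Below, $C$ is an absolute constant, and $C=4000$ suffices.

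**Theorem 3.** (Noiseless linear regression) *Let $\sigma=0$ and*

$$n\ge C^2K^4L. \tag{4}$$

*With probability at least $1-e^{-L}\ge1-1/p$, the following statements hold.*

- *Assumptions 1 and 2 hold with $\rho_-=7/8$ and $\rho_+=9/8$. With these or any sharper constants, $\eta=1/\rho_+$ satisfies (3).*
- *For all valid $\rho_\pm$ and every $\eta$ satisfying (3), we have $\|\mathbf w^k-\mathbf w^*\|\le\alpha^k\|\mathbf w^0-\mathbf w^*\|$. In particular, $\operatorname{supp}(\mathbf w^*)\subseteq\operatorname{supp}(\mathbf w^k)$ for all large $k$.*

**Theorem 4.** (Noisy linear regression) *Let $\sigma>0$ and assume (4). With probability at least $1-e^{-L}$, the first statement of Theorem 3 holds, and so do the following, for all valid $\rho_\pm$ and every $\eta$ satisfying (3).*

- *For all large $k$,*
$$\|\mathbf w^k-\mathbf w^*\|\le CK^2\sigma\min\Bigg\{\sqrt{\frac{s\log p}{n}},\ \sqrt{\frac{\log(\max_g|g|)\sum_g\mathbf t_g}{n}}\Bigg\}. \tag{5}$$
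- *If every nonzero $|\mathbf w^*_j|$ exceeds the right side of (5), then $\operatorname{supp}(\mathbf w^*)\subseteq\operatorname{supp}(\mathbf w^k)$ for all large $k$. The supports are equal if $\operatorname{supp}(\mathbf w^*)$ is maximal in $\mathcal F_1$, for example if $\|\mathbf w^*\|_0=s$.*

The signal threshold printed in [1] has order $L$. Ours is at most $\sigma$ by (4), so it asks less of the signal.

Equality of supports is asserted in [1] without maximality, but it then fails for Gaussian noise. Let $B=\operatorname{supp}(\mathbf w^*)$, and suppose that $B\cup\{j\}\in\mathcal F_1$ for some $j\notin B$. If $\operatorname{supp}(\mathbf w^k)=B$ for all large $k$, optimality of the projection forces $\nabla_jf(\mathbf w^k)=0$ for these $k$. The iteration is then gradient descent on the columns in $B$, with $0<\eta<2/\rho_+$, so it converges to the least squares fit on $B$. In the limit,

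$$\langle(I-\Pi)X_j,\boldsymbol\xi\rangle=0,$$

where $\Pi$ projects onto the span of those columns. Assumption 1 gives $(I-\Pi)X_j\ne0$, so this happens with probability zero.

## 5. Conclusion

The error bound for bilevel exclusive sparsity follows from the usual contraction argument and one exponential moment. Appending the noise to the data matrix merges the curvature and noise estimates, and averaging over random test vectors makes the merged estimate uniform. The two levels of sparsity affect the rate only through the number of admissible supports.

## References

[1] H. Yang, Y. Huang, L. Tran, J. Liu, and S. Huang. On benefits of selection diversity via bilevel exclusive sparsity. *CVPR*, 2016.

[2] B. Adcock, S. Brugiapaglia, and M. King-Roskamp. The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees. arXiv:2006.13389.

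[3] S. Bahmani, P. T. Boufounos, and B. Raj. Learning model-based sparsity via projected gradient descent. arXiv:1209.1557.

[4] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. arXiv:0808.3572.

[5] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

[6] O. Catoni. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

[7] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.

[8] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

[9] D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52), 2012.

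[10] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[11] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18(82), 2013.

[13] J. Shen and P. Li. A tight bound of hard thresholding. arXiv:1605.01656.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[15] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

## Supplemental Materials

### Proof of Lemma 1

*Proof.* Let $A=\operatorname{supp}(\mathbf w)$, $B=\operatorname{supp}(\bar{\mathbf w})$ and $\mathbf z=[\mathbf u-\bar{\mathbf w}]_T$. Since $\|\mathbf u_B\|\le\|\mathbf u_A\|$, we have $\|\mathbf u_{B\setminus A}\|\le\|\mathbf u_{A\setminus B}\|=\|\mathbf z_{A\setminus B}\|$. Also $\mathbf w-\bar{\mathbf w}=\mathbf z-\mathbf u_{B\setminus A}$, so

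$$\|\mathbf w-\bar{\mathbf w}\|^2\le\|\mathbf z\|^2+2\|\mathbf z_{B\setminus A}\|\,\|\mathbf z_{A\setminus B}\|+\|\mathbf z_{A\setminus B}\|^2.$$

Each of the three terms is at most $\|\mathbf z\|^2$. □

### Proof of Theorem 2

*Proof.* Put $q=\alpha/2<1/2$ and $c=\eta(2-\eta\rho_+)$. Then $q^2=1-c\rho_-$, so $c>0$ and hence $\eta>0$.

Let $\mathbf d=\mathbf w^k-\bar{\mathbf w}$, and let $S\in\mathcal F_3$ be the union of the supports of $\bar{\mathbf w}$, $\mathbf w^k$ and $\mathbf w^{k+1}$. Assumptions 2 and 1, in that order, give

$$\|\mathbf d-\eta\mathbf h\|^2\le\|\mathbf d\|^2-c\langle\mathbf h,\mathbf d\rangle\le q^2\|\mathbf d\|^2.$$

Apply Lemma 1 to (2). Its set $T$ belongs to $\mathcal F_2$ and lies in $S$, so

$$\|\mathbf w^{k+1}-\bar{\mathbf w}\|\le\sqrt3\,\|[\mathbf d-\eta\mathbf h-\eta\nabla f(\bar{\mathbf w})]_T\|\le\sqrt3\,(q\|\mathbf d\|+\eta\Delta).$$

Since $(1-\eta\rho_+)^2=1-c\rho_+\le q^2$, we have $\eta\le(1+q)/\rho_+$. Summing the geometric series and using $\sqrt3q\le\alpha$ gives

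$$\|\mathbf w^k-\bar{\mathbf w}\|\le\alpha^k\|\mathbf w^0-\bar{\mathbf w}\|+\frac{\sqrt3(1+q)}{1-\sqrt3q}\cdot\frac{\Delta}{\rho_+}.$$

The coefficient of $\Delta/\rho_+$ is below $20$ because $q<1/2$. It is also at most $2/(1-2q)$. Indeed, after clearing denominators this reads $\sqrt3(1+q-2q^2)\le2$, which holds since $1+q-2q^2\le9/8$. This proves the first claim.

For the second, any $j\notin\operatorname{supp}(\mathbf w^k)$ satisfies $|\bar{\mathbf w}_j|\le\|\mathbf w^k-\bar{\mathbf w}\|\le2R$. □

### One bound for curvature and noise

Append the noise to the data by setting $Z=[X,\boldsymbol\xi]\in\mathbb R^{n\times(p+1)}$. For $S\in\mathcal F_3$, let $U_S$ and $V_S$ be the unit balls of the coordinate subspaces of $\mathbb R^{p+1}$ indexed by $S$ and by $S\cup\{p+1\}$. Define

$$Q(\mathbf u,\mathbf v)=\frac1n\langle Z\mathbf u,Z\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle,\qquad \delta=\max_{S\in\mathcal F_3,\ \mathbf u\in U_S,\ \mathbf v\in V_S}Q(\mathbf u,\mathbf v).$$

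Let $X_S$ be the submatrix with the columns in $S$. Taking $\mathbf v=\pm\mathbf u$, and then taking $\mathbf v$ to be the last coordinate vector, gives

$$\Big\|\frac1nX_S^\top X_S-I\Big\|_{\rm op}\le\delta,\qquad \Big\|\frac1nX_S^\top\boldsymbol\xi\Big\|\le\delta\qquad(S\in\mathcal F_3). \tag{6}$$

It therefore suffices to bound $\delta$.

**Lemma 5.** *Fix $\mathbf u\in U_S$, $\mathbf v\in V_S$ and $0\le\tau\le1/2$, and put $\lambda=\tau n/(4K^2)$. Then*

$$\mathbb E\,e^{\lambda Q(\mathbf u,\mathbf v)}\le e^{n\tau^2}.$$

*Proof.* Let $Y\in\mathbb R^\ell$ be sub-Gaussian, and let $\gamma$ be an independent standard normal vector. For $0\le\theta<1$,

$$\mathbb E\,e^{\theta\|Y\|^2/(2K^2)}=\mathbb E\,e^{\sqrt\theta\langle\gamma,Y\rangle/K}\le\mathbb E\,e^{\theta\|\gamma\|^2/2}=(1-\theta)^{-\ell/2}. \tag{7}$$

*Rows.* The variables $a_i=(Z\mathbf u)_i$ and $b_i=(Z\mathbf v)_i$ are sub-Gaussian. Since $\mathbf u_{p+1}=0$, we have $\mathbb E\,a_ib_i=\langle\mathbf u,\mathbf v\rangle$. Thus $\lambda Q=\tau\sum_i(\zeta_i-\mathbb E\zeta_i)$, where the $\zeta_i=a_ib_i/(4K^2)$ are independent. By $|a_ib_i|\le(a_i^2+b_i^2)/2$, convexity, and (7) with $\theta=1/2$, we get $\mathbb E\,e^{|\zeta_i|}\le\sqrt2$. The exponential series now gives

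$$\mathbb E\,e^{\tau\zeta_i}\le1+\tau\,\mathbb E\zeta_i+\tau^2\,\mathbb E(e^{|\zeta_i|}-1)\le e^{\tau\mathbb E\zeta_i+\tau^2}.$$

Multiplying over $i$ proves the claim.

*Columns.* The diagonal terms of $Q$ vanish, because $\|Z_j\|^2=n$ for $j\le p$ and $\mathbf u_{p+1}=0$. For a uniformly random subset $J$ of $\{1,\dots,p+1\}$, it follows that

$$nQ=\sum_{i\ne j}\mathbf u_i\mathbf v_j\langle Z_i,Z_j\rangle=4\,\mathbb E_J\langle Z\mathbf u_J,Z\mathbf v_{J^c}\rangle.$$

Given $J$, the vectors $\mathbf a=Z\mathbf u_J$ and $\mathbf b=Z\mathbf v_{J^c}$ are independent. They are sub-Gaussian because the columns are independent and $\|\mathbf u\|,\|\mathbf v\|\le1$. Apply Jensen's inequality, integrate over $\mathbf b$, and use (7):

$$\mathbb E\,e^{\lambda Q}\le\mathbb E\,e^{\tau\langle\mathbf a,\mathbf b\rangle/K^2}\le\mathbb E\,e^{\tau^2\|\mathbf a\|^2/(2K^2)}\le(1-\tau^2)^{-n/2}\le e^{n\tau^2}.\qquad\square$$

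**Lemma 6.** *If $n\ge64L$, then $\delta\le144K^2\sqrt{L/n}$ with probability at least $1-e^{-L}$.*

*Proof.* Let $N=|\mathcal F_3|$. For $x\ge2$, a set of at most $x$ elements has at most $(x+1)^r\le x^{2r}$ subsets of size at most $r$. Applying this to $\{1,\dots,p\}$, or to each group, gives $N\le e^{6L}$. Also $2^{|S|}\le N$ for $S\in\mathcal F_3$, since all subsets of $S$ belong to $\mathcal F_3$.

Take $\tau=4\sqrt{L/n}\le1/2$, so that $\lambda=\sqrt{nL}/K^2$. Independently of $Z$, draw $S$ uniformly from $\mathcal F_3$. Then draw $\mathbf u$ and $\mathbf v$ independently and uniformly from $U_S$ and $V_S$.

Fix $Z$, and let $(S_0,\mathbf u^0,\mathbf v^0)$ attain $\delta$. Consider the event

$$S=S_0,\qquad\|\mathbf u-\tfrac12\mathbf u^0\|\le\tfrac12,\qquad\|\mathbf v-\tfrac12\mathbf v^0\|\le\tfrac12.$$

The two balls of radius $1/2$ lie inside the unit balls. The event therefore has probability

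$$N^{-1}2^{-2|S_0|-1}\ge(2N^3)^{-1}\ge e^{-19L}.$$

Conditionally on it, $\mathbf u$ and $\mathbf v$ are independent with means $\mathbf u^0/2$ and $\mathbf v^0/2$. By bilinearity, $Q(\mathbf u,\mathbf v)$ has conditional mean $\delta/4$. Jensen's inequality gives

$$\mathbb E_{S,\mathbf u,\mathbf v}\,e^{\lambda Q(\mathbf u,\mathbf v)}\ge e^{-19L}e^{\lambda\delta/4}.$$

Now average over $Z$ and apply Lemma 5, with $n\tau^2=16L$. This yields $\mathbb E\,e^{\lambda\delta/4}\le e^{35L}$. By Markov's inequality, $\lambda\delta/4\le36L$ with probability at least $1-e^{-L}$, which is the claim. □

### Proof of Theorems 3 and 4

*Proof.* Take $C=4000$ and work on the event of Lemma 6. By (4), $\delta\le1/8$. By (6), each $H=X_S^\top X_S/n$ with $S\in\mathcal F_3$ has its eigenvalues in $[7/8,9/8]$. In the coordinates of $S$ we have $\mathbf h=H\mathbf d$, and

$$\langle H\mathbf d,\mathbf d\rangle\ge\tfrac78\|\mathbf d\|^2,\qquad\|H\mathbf d\|^2\le\tfrac98\langle H\mathbf d,\mathbf d\rangle.$$

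These are Assumptions 1 and 2. With these or sharper constants, $\eta=1/\rho_+$ gives $\alpha^2=4(1-\rho_-/\rho_+)\le8/9<1$.

Now take any valid $\rho_\pm$ and any $\eta$ satisfying (3). Since $7/8$ is a valid lower constant, $\rho_+\ge7/8$. Since $\nabla f(\mathbf w^*)=-\sigma X^\top\boldsymbol\xi/n$, (6) gives $\Delta\le\sigma\delta$. Theorem 2 therefore yields

$$\|\mathbf w^k-\mathbf w^*\|\le\alpha^k\|\mathbf w^0-\mathbf w^*\|+23\sigma\delta.$$

For $\sigma=0$, this is the bound of Theorem 3. For $\sigma>0$, it gives (5) for all large $k$, because $23\cdot144<C$.

In both cases, every $j$ with $|\mathbf w^*_j|>\|\mathbf w^k-\mathbf w^*\|$ belongs to $\operatorname{supp}(\mathbf w^k)$. This proves the support inclusions. Finally, $\operatorname{supp}(\mathbf w^k)\in\mathcal F_1$, so the inclusion is an equality when $\operatorname{supp}(\mathbf w^*)$ is maximal in $\mathcal F_1$. □
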